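# Detecting a Few Invalid Instruments among Many Weak Ones: Minimax Limits of High-Dimensional Overidentification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Guo and Mei (2022) show that an overidentification test can outperform many-instrument tests when both the direct effects and the first stage are sparse. This paper determines how much of that gain survives without a sparse first stage. We consider a linear model with $n$ i.i.d. sub-Gaussian observations, a well-conditioned design, bounded coefficients, $k$-sparse covariate effects, and $K$ instruments of which at most $k$ are invalid. Let $g\le 1/16$ be a lower bound on the squared length of the part of the first stage that is orthogonal to the direct effects. The smallest detectable squared violation is of order

$$\frac{k\log K}{n}+\min\Big\{\frac{\sqrt K}{n},\frac{K}{n^2g}\Big\},$$

truncated at one. This holds when $k\le K^{1/2-\nu}$ for a fixed $\nu>0$, the total dimension $p$ is polynomial in $K$, and $k\log p\le\sqrt n$. A single invalid instrument already forces the second term. A test built on four learned instruments attains the rate under heteroskedasticity, without knowing $g$ or the design covariance. If only $s$ instruments are relevant, the second term disappears once $ng$ exceeds a constant multiple of $s\log K$, and the boundary can drop there by a power of $n$.

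JEL classification: C12, C26, C55

Keywords: overidentification test, invalid instruments, many weak instruments, minimax lower bound, heteroskedasticity.

## 1 Introduction

An overidentification test asks whether different instruments agree about a treatment effect. A researcher with many instruments usually worries that a few of them affect the outcome directly. This paper asks how small such a violation can be and still be detected. Instruments and covariates may both outnumber the observations, and the errors may be heteroskedastic.

The tests of Sargan (1958) and Hansen (1982) were extended to many instruments by Anatolyev and Gospodinov (2011), Chao et al. (2014) and Kolesár (2018), among others. With $K$ instruments, these tests aggregate all $K$ moments and respond to a squared violation $Q$ of order $\sqrt K/n$. Sunada et al. (2026) raise the power of the jackknife test through a better variance estimator, keeping its quadratic form.

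Fan, Guo and Mei (2022, FGM hereafter) exploit sparsity instead. Their Q test is consistent against $Q=c/\sqrt n$ for every fixed $c>0$, which improves on the earlier tests when $K$ is proportional to $n$. A later version (Fan et al., 2023) adds a maximum test that detects individual violations of order $\sqrt{\log K/n}$. Both versions impose one sparsity bound on the direct effects $\pi$ and on the first stage $\gamma$. These two restrictions have different meanings. The first says that few instruments are invalid. The second says that few are relevant, which excludes the many-weak-instrument designs for which the competing tests were built.

**Main Results.** We allow $k$ invalid instruments and $s\ge k$ relevant ones, where $s=K$ leaves the first stage unrestricted. The deciding quantity is

$$G=\|\gamma\|^2\{1-R^2(\pi,\gamma)\},$$

where $R$ is the cosine of the angle between $\pi$ and $\gamma$. FGM bound $\|\gamma\|$ and $R$ separately, as regularity conditions. Under the conditions listed in the abstract, and over models with $G\ge g$, we obtain three results.

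First, for $s=K$ the detection boundary for $Q$ is the rate displayed in the abstract. If $ng\lesssim\sqrt K$, one invalid instrument is as hard to detect as the rate $\sqrt K/n$ of the classical tests suggests. Above that level the boundary falls in inverse proportion to $g$ until it reaches $k\log K/n$.

Second, a sparse first stage produces an abrupt transition. Once $ng\ge Cs\log K$, the boundary is $k\log K/n$. Slightly below this level it can be larger by a power of $n$.

Third, we locate the limit of FGM's power improvement. Let $K\asymp n$, $s\ge\sqrt K$ and $k\log p=o(\sqrt n)$. Then some test detects violations of order $o(n^{-1/2})$ if and only if $\sqrt n\,g\to\infty$. FGM's strength condition allows $\|\gamma\|^2\asymp n^{-1/2}$, which lies just on the impossible side.

**Our Contributions.** The first contribution is a lower bound that needs only one invalid instrument and homoskedastic Gaussian data. The second is a matching test. It needs no sparsity of the first stage or of the precision matrix, and no bound on $R$. Its analysis rests on a property of the Lasso in a dense regression: the direction that reveals the violation is either partly learned by the Lasso or still present in its residuals. To our knowledge, the dependence of the detection boundary on $g$, and a test attaining it, are new.

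**Other Related Literature.** The term $k\log K/n$ is the classical sparse detection rate (Baraud, 2002; Ingster et al., 2010). The closest lower bound is that of Mikusheva and Sun (2022). They show that, with valid instruments, no test of the treatment effect is consistent if the concentration parameter is $O(\sqrt K)$. We borrow their idea of a first stage with unknown direction. Our bound concerns validity, remains informative above their threshold, and covers sparse first stages. The scale $\sqrt K/(ng)$ behind it is the many-instrument component of the jackknife standard error (Chao et al., 2012).

Hahn et al. (2011) study how weak valid instruments can check a strong suspect one, and Belloni et al. (2012) compare a Lasso-based estimator with a baseline estimator. In both papers the researcher specifies the groups being compared. Kang et al. (2016), Guo et al. (2018) and Lin et al. (2022) study selection and estimation with invalid instruments. Our test uses the sup-score statistic of Belloni et al. (2012), a search over sparse candidates as in Gautier and Rose (2022), and the sample splitting of Angrist and Krueger (1995).

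**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meanings, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. A vector is $m$-sparse if it has at most $m$ nonzero entries. The first coordinate vector of $\mathbb R^K$ is $\iota_1$. We write $a\asymp b$ if $a/b$ is bounded above and away from zero, and we set $K/0=\infty$.

Section 2 presents the model, the least favorable example and the test. Section 3 states the theorems, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Appendices.

## 2 Methodology

### 2.1 The Model and Problem Formulation

We observe $n$ i.i.d. copies of $(Y,D,X,Z)$ from FGM's model

$$
\begin{aligned}
Y&=D\beta+X^\top\varphi+Z^\top\pi+e, & \mathbb E(e\mid X,Z)&=0,\\
D&=X^\top\psi+Z^\top\gamma+\varepsilon, & \mathbb E(\varepsilon\mid X,Z)&=0.
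\end{aligned}\tag{1}
$$

The treatment $D$ is scalar, $X\in\mathbb R^{p_x}$ contains the covariates, and $Z\in\mathbb R^K$ contains the instruments. Put $W=(X^\top,Z^\top)^\top$, $p=p_x+K$ and $\Sigma=\mathbb E(WW^\top)$. The reduced form coefficient of $Y$ on $Z$ is $\Gamma=\beta\gamma+\pi$.

Let $R=\pi^\top\gamma/(\|\pi\|\|\gamma\|)$, with $R=0$ if either vector vanishes. Define

$$
Q=\min_{t\in\mathbb R}\|\pi-t\gamma\|^2=\|\pi\|^2(1-R^2),\qquad
G=\min_{t\in\mathbb R}\|\gamma-t\pi\|^2=\|\gamma\|^2(1-R^2).\tag{2}
$$

The first quantity is FGM's measure of the violation. The second is the instrument strength available to expose it. It is at least the total strength $\sum_{j:\pi_j=0}\gamma_j^2$ of the valid instruments, with equality when at most one instrument is invalid. We test $\pi=0$ against $Q\ge q$.

### 2.2 How One Invalid Instrument Can Hide

Take $Z\sim N(0,I)$ and no covariates. Let $h$ be a unit vector spread over instruments $2,\dots,K$, and set

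$$\gamma=A_1\iota_1+Ah,\qquad \Gamma=Bh,\qquad 0<B\le A.\tag{3}$$

This is model (1) with $\beta=B/A$ and $\pi=-(A_1B/A)\iota_1$. Only the first instrument is invalid. Its direct effect cancels its effect through $D$, so on its own it suggests that $\beta=0$.

The only evidence against the hypothesis "$\beta=0$ and all instruments are valid" is the dense vector $Bh$. Its squared length $B^2$ and its inner product $AB$ with the first stage are each estimated with an error of order at least $\sqrt K/n$. When $A_1\asymp A$, we have $Q\asymp B^2$ and $G=A^2$. This suggests the boundary $\min\{\sqrt K/n,\,K/(n^2G)\}$. Appendix A proves that no test does better.

### 2.3 The Test

The test uses a sparsity bound $k$, a coefficient bound $M$, and two constants $C_\lambda$ and $\tau$. Split the data into three subsamples of size $N=\lfloor n/3\rfloor$, with sample means $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Let $\lambda=C_\lambda\sqrt{\log p/N}$. The candidate values of $(\beta,\varphi)$ form the set

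$$\mathcal V=\{v=(b,f):\ |b|\le M,\ \|f\|\le M,\ f\in\mathbb R^{p_x}\text{ is }k\text{-sparse}\},$$

and each candidate has residual $r(v)=Y-Db-X^\top f$.

*Step 1.* Keep the candidates that pass a sup-score test:

$$\widehat{\mathcal V}=\{v\in\mathcal V:\ \|\mathbb E_1[Wr(v)]\|_\infty\le\lambda\}.$$

Reject if this compact set is empty. Otherwise let $v_-$ and $v_+$ be elements with the smallest and the largest $b$. Compute the first-stage Lasso

$$\widehat\theta\in\arg\min_{t\in\mathbb R^p}\ \tfrac12\mathbb E_1[(D-W^\top t)^2]+\lambda\|t\|_1 .$$

Let $\widehat u_1$ be $\widehat\theta$ with its $3k$ largest entries in absolute value set to zero. Ties are broken by a fixed measurable rule.

*Step 2.* Let $J$ be the $p\times p$ matrix that sets the covariate coordinates to zero. Compute

$$\widehat u_2=J\,\mathbb E_2[W(D-W^\top\widehat\theta)],\qquad \widehat u_3=J\,\mathbb E_2[Wr(v_-)],\qquad \widehat u_4=J\,\mathbb E_2[Wr(v_+)].$$

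*Step 3.* Let $\Pi$ be the orthogonal projection onto the span of $\widehat u_1,\dots,\widehat u_4$. Reject if

$$\min_{v\in\widehat{\mathcal V}}\ \sqrt N\,\big\|\Pi\,\mathbb E_3[Wr(v)]\big\|>\tau.\tag{4}$$

Step 3 is an overidentification test with the four learned instruments $W^\top\widehat u_j$. A wrong candidate can survive Step 1 only if its residual depends on a dense part of the first stage, as in (3). If the Lasso has learned some of that part, $\widehat u_1$ detects it. If the Lasso has missed it, $\widehat u_2$ does. The directions $\widehat u_3$ and $\widehat u_4$ secure the rate $\sqrt K/n$ when the first stage is too weak to help.

**Remark 1.** Without covariates, $\widehat{\mathcal V}$ is an interval, and the test needs one Lasso fit and a scalar minimization. With covariates it involves a search over supports. Its purpose is to show that the lower bound is attained. We do not claim exact size or optimal constants.

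## 3 Theoretical Justifications

Fix $M\ge4$ and $\alpha\in(0,1/2)$. Throughout, $1\le k\le s$ and $2\le s\le K$.

**Assumption 1.** For all $y\in\mathbb R^p$, $\|y^\top W\|_{\psi_2}\le M\|y\|$. The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**Assumption 2.** The errors in (1) satisfy $\|e\|_{\psi_2}\le M$ and $\|\varepsilon\|_{\psi_2}\le M$.

**Assumption 3.** Each of $|\beta|,\|\varphi\|,\|\psi\|,\|\pi\|,\|\gamma\|$ is at most $M$. The vectors $\varphi,\psi,\pi$ are $k$-sparse, and $\gamma$ is $s$-sparse.

Assumption 2 allows the conditional variances to depend on $W$ in an unknown way. Unlike FGM, we bound the coefficients and take the errors to be identically distributed. We place no sparsity condition on $\Sigma^{-1}$.

Among the models satisfying Assumptions 1–3, define

$$\mathcal H_0(g)=\{\pi=0,\ G\ge g\},\qquad \mathcal H_1(g,q)=\{Q\ge q,\ G\ge g\}.$$

The *detection boundary* $q^*$ is the infimum of those $q>0$ for which some test has size at most $\alpha$ on $\mathcal H_0(g)$ and power at least $1-\alpha$ throughout $\mathcal H_1(g,q)$. Let

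$$\zeta(d)=d\log(1+\sqrt K/d).$$

**Theorem 1 (Lower bound).** *Fix $\eta,r_0\in(0,1)$. There are $c>0$ and $n_0$, depending only on $(\eta,r_0)$, such that the following holds for $n\ge n_0$, $p_x\ge0$ and $0\le g\le1/16$. Let $q$ be given by any of the following:*

*(i) $q=c\min\{\zeta(k)/n,\,1\}$;*

*(ii) $q=c\min\{\zeta(s)/n,\,1\}$, provided that $ng\le c\,\zeta(s)$;*

*(iii) $q=c\exp(-96ng/s)\min\{\sqrt K/n,\ K/(n^2g),\ 1\}$, provided that $s\ge\sqrt K$.*

*Then every test with size at most $\alpha$ on $\mathcal H_0(g)$ has power at most $\alpha+\eta$ at some model in $\mathcal H_1(g,q)$.*

*This remains true if both hypotheses are restricted to homoskedastic Gaussian models with $\varphi=\psi=0$ and $|R|\le r_0$. In (ii) and (iii), the alternatives may be restricted to have exactly one invalid instrument. If $s=K\ge n_0$, then (iii) holds without the exponential factor, even when $\Sigma=I$ is known.*

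Part (i) is classical and is included for completeness. Parts (ii) and (iii) show that the first stage, rather than the number of invalid instruments, can determine the difficulty of the problem.

**Theorem 2 (Upper bound).** *There are constants $C_\lambda,\tau,C_0,n_0$, depending only on $(M,\alpha)$, with the following property. Suppose that Assumptions 1–3 hold, $n\ge n_0$ and $k\log p\le\sqrt n$. If $\pi=0$, the test of Section 2.3 rejects with probability at most $\alpha$. It rejects with probability at least $1-\alpha$ whenever*

$$
nQ\ge C_0(k\log p+\Lambda),\qquad
\Lambda=\begin{cases}\min\{s\log p,\ \sqrt K,\ K/(nG)\}, & nG<C_0\,s\log p,\\ 0,& nG\ge C_0\,s\log p.\end{cases}\tag{5}
$$

The test does not use $s$, $G$ or $\Sigma$. Its size guarantee needs no instrument strength. Combining the theorems gives the boundary.

**Corollary 1.** *Fix $\nu\in(0,1/2)$. Suppose that $k\le K^{1/2-\nu}$, $p\le K^{1/\nu}$, $k\log p\le\sqrt n$, $0\le g\le1/16$ and $n\ge n_0$. The following hold with all constants depending only on $(M,\alpha,\nu)$.*

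*(a) If $s=K$, or if $s\ge\max\{\sqrt K,ng\}$, then*

$$q^*\asymp\min\Big[1,\ \frac{k\log K}{n}+\min\Big\{\frac{\sqrt K}{n},\frac K{n^2g}\Big\}\Big].$$

*(b) If $s\le K^{1/2-\nu}$ and $ng\le c\,s\log K$, then $q^*\asymp\min\{1,\,s\log K/n\}$.*

*(c) If $ng\ge C\,s\log K$, then $q^*\asymp k\log K/n$.*

**Corollary 2.** *Let $n\to\infty$ with $K\asymp n$, $s\ge\sqrt K$, $k\log p=o(\sqrt n)$ and $0\le g\le1/16$. Then $\sqrt n\,q^*\to0$ if and only if $\sqrt n\,g\to\infty$.*

**Comparison to Existing Methods.** FGM's assumptions imply $s\log p=o(\sqrt n)$, $\|\gamma\|^2\gtrsim n^{-1/2}$ and $|R|\le r_0<1$. Together these give $nG\gg s\log p$. Their analysis therefore lies entirely in the regime $\Lambda=0$, where the first stage costs nothing.

Corollary 2 describes what happens outside that regime. Their power guarantee cannot be extended to $s\ge\sqrt K$ under their strength condition. This is so for every test, even with one invalid instrument. Any diverging improvement in strength restores detection below $n^{-1/2}$. For example, if $K\asymp n$, $p_x=0$ and $g$ is a positive constant, one invalid instrument is detectable at $Q\asymp\log n/n$ with a completely dense first stage.

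When $K$ is much larger than $n$, even constant strength leaves a cost of order $\min\{K/n^2,1\}$ for an unrestricted first stage. Thus the logarithmic dependence on $K$ in Fan et al. (2023) cannot be obtained from sparsity of the violation alone.

## 4 Numerical Illustration

Let $K=n$, $p_x=0$, $k=1$, $s=\lceil n^\sigma\rceil$ and $ng=n^\kappa$, with $0<\sigma\le1$ and $0\le\kappa<1$. Theorems 1 and 2 give $nq^*=n^{\varrho+o(1)}$, where

$$\varrho=\min\{\sigma,\ 1/2,\ 1-\kappa\}\ \text{ if }\kappa\le\sigma,\qquad \varrho=0\ \text{ if }\kappa>\sigma.$$

Table 1: The exponent $\varrho$ with one invalid instrument.

| First stage | $\kappa=0.2$ | $\kappa=0.5$ | $\kappa=0.7$ | $\kappa=0.8$ |
|---|---|---|---|---|
| $\sigma=0.3$ | 0.3 | 0 | 0 | 0 |
| $\sigma=0.7$ | 0.5 | 0.5 | 0.3 | 0 |
| $\sigma=1$ | 0.5 | 0.5 | 0.3 | 0.2 |

Note: The entries are computed from the theorems. The value $0.5$ is the rate of the many-instrument tests, and $0$ is the parametric rate up to logarithms.

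The exponent jumps by $\min\{\sigma,1-\sigma\}$ at $\kappa=\sigma$. This is where the Lasso error becomes small relative to the strength of the valid instruments.

## 5 Conclusion

Knowing that few instruments are invalid helps only to the extent that the data reveal the first stage of the others. Corollary 1 quantifies this up to constants, and Corollary 2 gives the exact strength condition under which FGM's gain extends to dense first stages.

Our bounds are not matched up to constants in the transition between cases (a) or (b) and case (c). For $s\ge\sqrt K$ and $ng=o(s\log K)$, they agree up to a factor $K^{o(1)}$ under the conditions of Corollary 1. Logarithmic gaps also remain when $k$ or $s$ is just below $\sqrt K$, and we make no optimality claim for larger $k$. A computationally efficient version of the test with high-dimensional covariates remains to be found.

# Appendices

Appendix A proves the last assertion of Theorem 1. Appendix B contains the other proofs.

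Every lower bound uses the same reduction. Suppose that priors on $\mathcal H_0(g)$ and $\mathcal H_1(g,q)$ give mixture distributions within total variation distance $\eta$. Then the average power of any test exceeds its size by at most $\eta$. We bound this distance by Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. In all constructions, $X\sim N(0,I)$ is independent of everything else and $\varphi=\psi=0$, so $X$ can be ignored.

## A The Lower Bound with a Known Design

Let $s=K$ and $Z\sim N(0,I_K)$. For a small constant $c_2\le1$, put

$$A^2=\min\{4\max(g,\sqrt K/n),\ 1/4\},\quad A_1=r_0A/2,\quad B^2=c_2\min\{K/(n^2A^2),\ A^2\}.\tag{A1}$$

Then $B\le A\le1/2$, $A^2\ge4g$, and

$$B^2\ge (c_2/4)\min\{\sqrt K/n,\ K/(n^2g),\ 1\}.\tag{A2}$$

Let $h_1=0$, and draw $h_2,\dots,h_K$ independently from $N(0,1/(K-1))$. Define $\gamma$ and $\Gamma$ by (3). Let the reduced form errors of $(Y,D)$ be independent of $Z$, with law $N(0,I_2-a_1a_1^\top)$, where $a_1=(B,A)^\top$. The null model is the same with $B=0$, so $a_1$ is replaced by $a_0=(0,A)^\top$.

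On the event $1/2\le\|h\|^2\le2$, both models satisfy Assumptions 1–3 and have $G\ge A^2\|h\|^2\ge g$. The null has $\beta=0$ and $\pi=0$. The alternative has $\beta=B/A$, $\pi=-(A_1B/A)\iota_1$, and

$$R^2=\frac{A_1^2}{A_1^2+A^2\|h\|^2}\le r_0^2,\qquad Q=\frac{A_1^2B^2\|h\|^2}{A_1^2+A^2\|h\|^2}\ge\frac{r_0^2B^2}{6}.$$

By Chebyshev's inequality, conditioning the prior on this event moves each mixture by at most $8/(K-1)$ in total variation. It therefore suffices to compare the unconditioned mixtures.

Let $\mathbf Z_{-1}$ be the $n\times(K-1)$ data matrix of instruments $2,\dots,K$, and put $H=\mathbf Z_{-1}\mathbf Z_{-1}^\top/(K-1)-I_n$. Given the instruments, the stacked observations of $Y$ and $D-A_1Z_1$ are centered Gaussian. Under hypothesis $j\in\{0,1\}$ their covariance is

$$S_j=a_ja_j^\top\otimes(H+I_n)+(I_2-a_ja_j^\top)\otimes I_n=I_{2n}+a_ja_j^\top\otimes H .$$

The first expression shows that $S_j\succeq I_{2n}/2$. Bounding the divergence by its symmetrized version gives

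$$\mathrm{KL}\le\tfrac12\operatorname{tr}\{S_0^{-1}(S_1-S_0)S_1^{-1}(S_1-S_0)\}\le2\|S_1-S_0\|_F^2=2(B^4+2A^2B^2)\|H\|_F^2 .$$

The instruments have the same law under both hypotheses, and $\mathbb E\|H\|_F^2=n(n+1)/(K-1)\le4n^2/K$. The unconditional divergence is thus at most $24n^2A^2B^2/K\le24c_2$. Take $c_2$ small and $K$ large, and apply (A2). ∎

## B Proofs

Section B.1 states preliminary propositions, B.2 proves the results of Section 3, B.3 proves the propositions, and B.4 proves a concentration lemma.

### B.1 Preliminary Propositions

The first proposition is used for Theorem 1. For $1\le d\le K-1$, fix $d$ disjoint blocks of size $\lfloor(K-1)/d\rfloor$ in $\{2,\dots,K\}$. The *block prior* draws a unit vector $h\in\mathbb R^K$ as follows. Independently in each block, it picks one coordinate uniformly and sets it to $\pm d^{-1/2}$ with a fair sign. All other coordinates are zero.

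For $\mu\in\mathbb R^n$, let $P_\mu$ be the law of columns $2,\dots,K$ of $\mu h^\top+\Xi$, where $\Xi$ is an independent $n\times K$ standard Gaussian matrix.

**Proposition B1.** *If $\|\mu_0\|^2\le T$ and $\|\mu_1\|^2\le T$, then*

$$\mathrm{KL}(P_{\mu_1},P_{\mu_0})\le 8K^{-1}T\,\|\mu_1-\mu_0\|^2\exp\{3T/(2d)\}.$$

The remaining statements are made under the conditions of Theorem 2. Constants $c,C,C_1,\dots$ depend only on $(M,\alpha)$. Write

$$L=\log p,\quad \lambda_0=\sqrt{L/N},\quad \omega=\lambda\sqrt k,\quad \widehat\Sigma=\mathbb E_1[WW^\top],\quad \theta=(\psi^\top,\gamma^\top)^\top .$$

We take $C_\lambda\ge1$. Since $kL\le\sqrt n$, we can choose $n_0$ so that $N\ge n/4$ and $N/(kL)$ exceeds any given constant.

For $v=(b,f)\in\mathcal V$, let $\delta=b-\beta$ and define

$$z(v)=\big((\varphi-f)^\top,\pi^\top\big)^\top,\qquad w(v)=z(v)-\delta\theta .$$

Then $r(v)=W^\top w(v)+e-\delta\varepsilon$, so $\mathbb E[Wr(v)]=\Sigma w(v)$. The vectors $z(v)$ and $(I-J)w(v)$ are $3k$-sparse. The quantities $|\delta|$, $\|z(v)\|$ and $\|w(v)\|$ are bounded by $C$. The instrument block of $w(v)$ is $\pi-\delta\gamma$, so (2) gives

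$$\|w(v)\|^2\ge Q,\qquad \|w(v)\|^2\ge\delta^2G.\tag{B1}$$

**Lemma B1.** *There is an event $\mathcal E$, determined by the first subsample and of probability at least $1-\alpha/3$, on which*

$$\|\mathbb E_1[We]\|_\infty+\|\mathbb E_1[W\varepsilon]\|_\infty+\|(\widehat\Sigma-\Sigma)\theta\|_\infty\le C\lambda_0,\qquad \mathbb E_1[D^2]\le C,\tag{B2}$$

*and, for all $x,y\in\mathbb R^p$ and all integers $1\le m\le N/L$,*

$$|x^\top(\widehat\Sigma-\Sigma)y|\le C\lambda_0\sqrt m\,\Big(\|x\|+\frac{\|x\|_1}{\sqrt m}\Big)\Big(\|y\|+\frac{\|y\|_1}{\sqrt m}\Big).\tag{B3}$$

*Here $C$ does not depend on $C_\lambda$.*

**Proposition B2.** *On $\mathcal E$, every $v\in\widehat{\mathcal V}$ satisfies the following, with $w=w(v)$.*

*(a) If $m\ge k$ and $y$ is $m$-sparse, then $|y^\top\Sigma w|\le C\lambda\sqrt m\,\|y\|$.*

*(b) If $\|w\|\ge C_1\omega$, then $\|J\Sigma w\|\ge\|w\|/(2M)$, $\delta\ne0$, and $\|z(v)/\delta\|\le5M^3$.*

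*(c) There are $t\in[0,1]$ and a $3k$-sparse vector $\Delta$ with $\|\Delta\|\le C\omega$ such that*

$$w=t\,w(v_-)+(1-t)w(v_+)+\Delta,\qquad r(v)=t\,r(v_-)+(1-t)r(v_+)+W^\top\Delta .$$

**Proposition B3.** *Let $C_\lambda$ be a sufficiently large constant. On $\mathcal E$, for every integer $1\le m\le N/L$ and every $m$-sparse $x$ with $\|x\|\le5M^3$,*

$$(\theta-x)^\top\Sigma(\widehat\theta-x)\ge\frac{\|\widehat\theta-x\|^2}{2M}-3\lambda\sqrt m\,\|\widehat\theta-x\|.\tag{B4}$$

*In particular, $\|\widehat\theta\|\le C$.*

Inequality (B4) does not require $\theta$ to be sparse. It says that if the Lasso is far from a sparse vector $x$, it has moved from $x$ in a direction correlated with $\theta-x$.

**Proposition B4.** *Condition on a first subsample in $\mathcal E$ for which $\widehat{\mathcal V}$ is nonempty. Let $y_2=\theta-\widehat\theta$, $y_3=w(v_-)$, $y_4=w(v_+)$ and $\xi_j=\widehat u_j-J\Sigma y_j$. For a sufficiently large constant $\tau$, the following hold with probability at least $1-2\alpha/3$.*

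*(a) For $j=2,3,4$ and all $v\in\mathcal V$, $\|\xi_j\|\le C\sqrt{K/N}$ and $|\xi_j^\top\Sigma w(v)|\le C\omega\|w(v)\|$.*

*(b) For all $v\in\widehat{\mathcal V}$, $\sqrt N\,\|\Pi\{\mathbb E_3[Wr(v)]-\Sigma w(v)\}\|\le\tau$.*

### B.2 Proofs of the Results in Section 3

#### B.2.1 Proof of Theorem 1

The last assertion is proved in Appendix A. For the others, we generate the instruments from $(Y,D)$. This makes the blocks conditionally independent for every $n$ and $K$.

*Step I. The models.* Draw $h$ from the block prior. Let $Y$, $D$ and the coordinates of $U\in\mathbb R^K$ be independent standard normal variables, and set

$$Z=aD+uY+U,\qquad a=A_1\iota_1+Ah,\qquad u=Bh,$$

where $A_1,A,B\in[0,1/2]$. Given $h$, the covariance of $Z$ is $\Sigma_Z=I+aa^\top+uu^\top$, with eigenvalues in $[1,2]$. The reduced form coefficients are $\gamma=\Sigma_Z^{-1}a$ and $\Gamma=\Sigma_Z^{-1}u$. The reduced form errors are Gaussian and independent of $Z$, with covariance at most $I_2$. The null model is obtained by setting $B=0$, which gives $\Gamma=0$, $\beta=0$ and $\pi=0$.

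For (i), take $d=\min(k,K-1)$, $A=0$ and $A_1=1/2$. Then $\gamma=0.4\,\iota_1$. We may take $\beta=0$ and $\pi=Bh/(1+B^2)$. Hence $R=0$, $G=0.16\ge g$ and $Q\ge B^2/2$.

For (ii) and (iii), take $d=s-1$ and $A_1=r_0A/2$. We will choose $A$ and $B$ with $0<B\le A$ and $A^2\ge4g$. Inverting $\Sigma_Z$ on the span of $\iota_1$ and $h$ gives

$$\gamma=\frac{A_1(1+B^2)\iota_1+Ah}{\varkappa},\qquad \Gamma=\frac{-A_1AB\,\iota_1+B(1+A_1^2)h}{\varkappa},$$

where $\varkappa=(1+A_1^2)(1+B^2)+A^2\in[1,2]$. Thus $\gamma$ is $s$-sparse, and $\Gamma=\beta\gamma+\pi$ with

$$\beta=\frac{B(1+A_1^2)}{A}\le\frac{17}{16},\qquad \pi=-\frac{A_1B}{A}\,\iota_1 .$$

Both hypotheses have $G\ge A^2/\varkappa^2\ge g$. The alternative has

$$R^2\le\frac{A_1^2(1+B^2)^2}{A^2}\le r_0^2,\qquad Q=\frac{A_1^2B^2}{A_1^2(1+B^2)^2+A^2}\ge\frac{r_0^2B^2}{8}.$$

All these models satisfy Assumptions 1–3 with $M=4$.

*Step II. The distance between the mixtures.* The data vectors $\mathbf Y,\mathbf D\in\mathbb R^n$ have the same law under both hypotheses. Given them, the first instrument has the same law under both and is independent of the other instruments. Those have law $P_{\mu_0}$ under the null and $P_{\mu_1}$ under the alternative, where $\mu_0=A\mathbf D$ and $\mu_1=A\mathbf D+B\mathbf Y$.

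By Chebyshev's inequality, $\|\mathbf Y\|^2\le2n$ and $\|\mathbf D\|^2\le2n$ with probability at least $1-4/n$. Put $\bar A=\max(A,B)$. On this event, Proposition B1 with $T=8n\bar A^2$ bounds the conditional divergence by

$$\mathcal K=128\,K^{-1}n^2\bar A^2B^2\exp(12n\bar A^2/d).$$

The total variation distance is at most $4/n+\sqrt{\mathcal K/2}$. It remains to make $\mathcal K$ small.

*Step III. The choice of $A$ and $B$.* For (i) and (ii), take $B^2=\min\{c_1\zeta(d)/n,\,1/4\}$ with $c_1\le1/12$. In (ii), take $A=B$. With $x=\sqrt K/d$, the inequality $\log(1+x)\le x/\sqrt{1+x}$ gives

$$\mathcal K\le128c_1^2\,x^{-2}(1+x)\log^2(1+x)\le128c_1^2 .$$

We have $\zeta(d)\ge\zeta(k)/2$ in (i) and $\zeta(d)\ge\zeta(s)/2$ in (ii). In (ii), the requirement $A^2\ge4g$ follows from $ng\le c_1\zeta(s)/8$ and $g\le1/16$.

For (iii), take $A$ from (A1), and multiply the value of $B^2$ in (A1) by $\exp(-96ng/s)$. Since $nA^2\le4(ng+s)$ and $d\ge s/2$, we get $\mathcal K\le128\,c_2\exp(96)$. The required lower bound on $Q$ follows from (A2).

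Taking $c_1$ and $c_2$ small and $n_0$ large completes the proof. ∎

#### B.2.2 Proof of Theorem 2

Fix $C_\lambda$ as in Proposition B3, and at least as large as the constant in (B2). Fix $\tau$ as in Proposition B4. The constant $C_0$ is chosen last. With probability at least $1-\alpha$, the event $\mathcal E$ occurs and either $\widehat{\mathcal V}$ is empty or the conclusions of Proposition B4 hold. We work on this event.

*Step I. Size.* If $\pi=0$, the candidate $v_0=(\beta,\varphi)$ has $r(v_0)=e$ and $w(v_0)=0$. By (B2), $v_0\in\widehat{\mathcal V}$. By Proposition B4(b), the statistic in (4) is at most $\tau$, so the test does not reject.

Now assume (5). If $\widehat{\mathcal V}$ is empty, the test rejects. Otherwise fix any $v\in\widehat{\mathcal V}$ and put $w=w(v)$. By Proposition B4(b), it suffices to show that

$$N\|\Pi\Sigma w\|^2>4\tau^2.\tag{B5}$$

By (B1) and (5), $\omega/\|w\|\le C/\sqrt{C_0}$. This ratio is as small as we wish, so Proposition B2(b) applies.

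*Step II. A bound for the score directions.* Let $\widehat u=J\Sigma y+\xi$ be a convex combination of $\widehat u_2,\widehat u_3,\widehat u_4$, where $y$ and $\xi$ are the corresponding combinations of the $y_j$ and $\xi_j$. Suppose that some scalar multiple $y_0$ of $w$ satisfies

$$\|y-y_0\|\le\|y_0\|/(8M^2),\qquad\|y_0\|\ge C_2\omega,\tag{B6}$$

where $C_2$ is a large constant. Write $u=J\Sigma w$, so that $\|u\|\ge\|w\|/(2M)$. Then

$$|(J\Sigma y_0)^\top\Sigma w|=\frac{\|y_0\|}{\|w\|}\|u\|^2\ge\frac{\|y_0\|\|u\|}{2M},\qquad |\{J\Sigma(y-y_0)\}^\top\Sigma w|\le\frac{\|y_0\|\|u\|}{8M}.$$

By Proposition B4(a), $|\xi^\top\Sigma w|\le C\omega\|w\|\le\|y_0\|\|u\|/(8M)$. Combining the three bounds gives

$$|\widehat u^\top\Sigma w|\ge\frac{\|y_0\|\|u\|}{4M}\ge\frac{\|y_0\|\|w\|}{8M^2}.$$

Also $\|\widehat u\|\le C(\|y_0\|+\sqrt{K/N})$, and $\widehat u$ lies in the range of $\Pi$. Hence

$$N\|\Pi\Sigma w\|^2\ge N\frac{(\widehat u^\top\Sigma w)^2}{\|\widehat u\|^2}\ge c\,nQ\,\min\Big\{1,\frac{n\|y_0\|^2}{K}\Big\}.\tag{B7}$$

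*Step III. The cases that do not use the Lasso.* Suppose that $\Lambda=sL$. The vector $w$ is $5s$-sparse, so Proposition B2(a) with $y=w$ gives $\|w\|\le C\lambda\sqrt s$. Then $nQ\le CsL$, which contradicts (5) for large $C_0$. So $\widehat{\mathcal V}$ must have been empty.

Suppose next that $nQ\ge C'(kL+\sqrt K)$ with $C'\ge1$. Take $t$ and $\Delta$ from Proposition B2(c), and let $\widehat u=t\widehat u_3+(1-t)\widehat u_4$. Then $y=w-\Delta$, and (B6) holds with $y_0=w$. The right side of (B7) is at least $c\min\{nQ,(nQ)^2/K\}\ge cC'$. Thus (B5) holds if $C'$ is large.

This covers $\Lambda=\sqrt K$. For any fixed constant $C_3$, it also covers the case $\Lambda=K/(nG)$ with $nG\le C_3kL$. Indeed, in that case $K/(nG)\le\sqrt K$, so $\sqrt K\le nG\le C_3kL$, and we may take $C'=C_0/(1+C_3)$.

*Step IV. The remaining cases.* Now $nG\ge C_3kL$, where $C_3$ is a large constant, and $\Lambda$ equals $K/(nG)$ or $0$. Define

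$$x=z(v)/\delta,\qquad h=\theta-x=-w/\delta,\qquad \widehat h=\widehat\theta-x .$$

The vector $x$ is $3k$-sparse, and $\|x\|\le5M^3$. By (B1), $\|h\|^2\ge G$, so $\omega/\|h\|\le C/\sqrt{C_3}$.

*Case 1: $\|\widehat h\|>\|h\|/(8M^2)$.* Apply (B4) with $m=3k$. For large $C_3$,

$$h^\top\Sigma\widehat h\ge\|\widehat h\|\Big(\frac{\|h\|}{16M^3}-3\sqrt3\,\omega\Big)\ge\frac{\|h\|\|\widehat h\|}{32M^3}.$$

Since $w$ is a multiple of $h$, it follows that $|w^\top\Sigma\widehat h|\ge\|w\|\|\widehat h\|/(32M^3)$.

The vector $\widehat\theta-\widehat u_1$ is a best $3k$-sparse approximation of $\widehat\theta$, so $\|\widehat u_1\|\le\|\widehat h\|$. The difference $\widehat h-\widehat u_1=(\widehat\theta-\widehat u_1)-x$ is therefore $6k$-sparse, with norm at most $2\|\widehat h\|$. By Proposition B2(a),

$$|w^\top\Sigma(\widehat h-\widehat u_1)|\le C\omega\|\widehat h\|\le\frac{\|w\|\|\widehat h\|}{64M^3}.$$

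Consequently $|\widehat u_1^\top\Sigma w|\ge\|w\|\|\widehat h\|/(64M^3)>0$. Dividing by $\|\widehat u_1\|\le\|\widehat h\|$ gives $\|\Pi\Sigma w\|\ge\|w\|/(64M^3)$. Thus $N\|\Pi\Sigma w\|^2\ge c\,nQ$, and (B5) holds for large $C_0$.

*Case 2: $\|\widehat h\|\le\|h\|/(8M^2)$.* We first show that $\Lambda\neq0$. If $\Lambda=0$, then $C_0sL\le nG\le nM^2$, so $2s\le N/L$ for large $C_0$. Applying (B4) to the $2s$-sparse vector $\theta$ gives

$$\|\widehat h-h\|=\|\widehat\theta-\theta\|\le6M\lambda\sqrt{2s}\le\sqrt G/2\le\|h\|/2 .$$

This contradicts the hypothesis of Case 2. Hence $\Lambda=K/(nG)$.

Take $\widehat u=\widehat u_2$. Then $y=\theta-\widehat\theta=h-\widehat h$, and (B6) holds with $y_0=h$. By (B7) and (5),

$$N\|\Pi\Sigma w\|^2\ge c\,nQ\min\{1,nG/K\}\ge c\,C_0\log2 .$$

This proves (B5) for large $C_0$. ∎

#### B.2.3 Proofs of Corollaries 1 and 2

Apply Theorem 1 with $\eta=1/2-\alpha$ and $r_0=1/2$. Since $\alpha+\eta<1-\alpha$, each $q$ listed there is a lower bound for $q^*$. Theorem 2 gives an upper bound with $G$ replaced by $g$, because $\Lambda$ is nonincreasing in $G$. Also $q^*\le M^2$, since $\mathcal H_1(g,q)$ is empty for larger $q$.

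Under the conditions of Corollary 1, $\log p\asymp\log K$. Moreover $\zeta(d)\ge\nu d\log K$ whenever $d\le K^{1/2-\nu}$. Parts (b) and (c) follow from Theorem 2 together with parts (ii) and (i) of Theorem 1, respectively. Part (a) follows from Theorem 2 and parts (i) and (iii) when $ng\le s$. If $s=K<ng$, then $K/(n^2g)\le1/n$, and part (i) suffices.

For Corollary 2, Theorem 2 gives

$$\sqrt n\,q^*\le C_0\Big(\frac{k\log p}{\sqrt n}+\frac{K}{n^{3/2}g}\Big),$$

which tends to zero if $\sqrt n\,g\to\infty$. Conversely, suppose that $\sqrt n\,g$ is bounded along a subsequence. Then $ng/s$ is bounded along it, and Theorem 1(iii) keeps $\sqrt n\,q^*$ away from zero. ∎

### B.3 Proofs of Preliminary Propositions

#### B.3.1 Proof of Proposition B1

Let $m=\lfloor(K-1)/d\rfloor$, $\bar\mu=\mu/\sqrt d$ and $t=T/d$. The blocks are independent, and the columns outside them are pure noise. For one block with columns $x_1,\dots,x_m$, the likelihood ratio relative to pure noise is

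$$\ell_\mu=\frac1m\sum_{j=1}^m\exp(-\|\bar\mu\|^2/2)\cosh(\bar\mu^\top x_j)\ \ge\ \exp(-\|\bar\mu\|^2/2).$$

Under pure noise, $\mathbb E[\ell_\mu\ell_{\mu'}]=1+\{\cosh(\bar\mu^\top\bar\mu')-1\}/m$. The chi-squared divergence for one block therefore satisfies

$$\mathbb E\frac{(\ell_{\mu_1}-\ell_{\mu_0})^2}{\ell_{\mu_0}}\le\frac{\exp(t/2)}{m}\big\{\cosh\|\bar\mu_1\|^2-2\cosh(\bar\mu_0^\top\bar\mu_1)+\cosh\|\bar\mu_0\|^2\big\}.$$

The expression in braces equals $\sum_{l=2,4,\dots}\|\bar\mu_1^{\otimes l}-\bar\mu_0^{\otimes l}\|^2/l!$. Telescoping gives

$$\|\bar\mu_1^{\otimes l}-\bar\mu_0^{\otimes l}\|\le l\,t^{(l-1)/2}\|\bar\mu_1-\bar\mu_0\| .$$

Since $l^2/l!\le2/(l-2)!$, the sum is at most $2t\exp(t)\|\bar\mu_1-\bar\mu_0\|^2$. The Kullback–Leibler divergence is at most the chi-squared divergence and adds over blocks. The total is thus at most

$$\frac{2T\,\|\mu_1-\mu_0\|^2\exp(3t/2)}{dm}.$$

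Finally, $dm\ge(K-1)/2\ge K/4$. ∎

#### B.3.2 Proof of Proposition B2

(a) Write $z=z(v)$. Then

$$y^\top\Sigma w=y^\top\mathbb E_1[Wr(v)]-y^\top(\widehat\Sigma-\Sigma)z+\delta\,y^\top(\widehat\Sigma-\Sigma)\theta-y^\top\mathbb E_1[W(e-\delta\varepsilon)].$$

In absolute value, the first term is at most $\lambda\|y\|_1$. By (B2), the last two are at most $C\lambda_0\|y\|_1$. Apply (B3) with sparsity index $k$ to the second term, and use $\|z\|_1\le\sqrt{3k}\,\|z\|$. This bounds it by $C\lambda_0(\sqrt k\,\|y\|+\|y\|_1)$. Now use $\|y\|_1\le\sqrt m\,\|y\|$ and $k\le m$.

(b) Split $w=(I-J)w+Jw$ and apply (a) to the first part:

$$\|w\|^2/M\le w^\top\Sigma w\le C\omega\|w\|+\|w\|\,\|J\Sigma w\| .$$

For large $C_1$ this gives the first claim.

Next, split $w$ into its restriction to the support of $z$ and the remainder. The remainder is a restriction of $-\delta\theta$, so

$$\|w\|^2/M\le C\omega\|w\|+M\|w\|\,|\delta|\,\|\theta\| .$$

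Hence $\|w\|\le2M^2|\delta|\,\|\theta\|$, and $\delta\ne0$. Since $\|\theta\|\le2M$,

$$\|z/\delta\|\le\|\theta\|+\|w/\delta\|\le2M+4M^3\le5M^3 .$$

(c) Write $v_\pm=(b_\pm,f_\pm)$. Choose $t\in[0,1]$ with $b=tb_-+(1-t)b_+$. Let $\Delta$ have covariate block $tf_-+(1-t)f_+-f$ and instrument block zero. Both identities then hold, and $\Delta$ is $3k$-sparse. Applying (a) with $y=\Delta$ to each of $v$, $v_-$ and $v_+$ gives

$$\|\Delta\|^2/M\le\Delta^\top\Sigma\{w-t\,w(v_-)-(1-t)w(v_+)\}\le C\omega\|\Delta\|.\qquad∎$$

#### B.3.3 Proof of Proposition B3

Until $C_\lambda$ is chosen below, the constants $C$ do not depend on it. Put $y=\widehat\theta-x$. By the optimality condition for the Lasso, $\mathbb E_1[W(D-W^\top\widehat\theta)]$ is $\lambda$ times a subgradient of $\|\cdot\|_1$ at $\widehat\theta$. Since $x$ is $m$-sparse,

$$y^\top\mathbb E_1[W(D-W^\top\widehat\theta)]\ge\lambda(\|\widehat\theta\|_1-\|x\|_1)\ge\lambda(\|y\|_1-2\sqrt m\,\|y\|).$$

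The left side equals

$$y^\top\Sigma(\theta-x)-y^\top\widehat\Sigma y+y^\top\{(\widehat\Sigma-\Sigma)\theta+\mathbb E_1[W\varepsilon]\}-y^\top(\widehat\Sigma-\Sigma)x .$$

By (B2) and (B3), the last two terms together are at most $C\lambda_0(\|y\|_1+\sqrt m\,\|y\|)$. For $C_\lambda\ge2C$ we obtain

$$y^\top\Sigma(\theta-x)\ge y^\top\widehat\Sigma y+\tfrac\lambda2\|y\|_1-3\lambda\sqrt m\,\|y\| .\tag{B8}$$

Next apply (B3) with sparsity index $m_*=\lfloor c_*N/L\rfloor$. Choose the constant $c_*\le1$ so that the factor $C\lambda_0\sqrt{m_*}$ in (B3) is at most $1/(4M)$. For large $n_0$ we have $m_*\ge c_*N/(2L)$. This yields

$$y^\top\widehat\Sigma y\ge\frac{\|y\|^2}{2M}-C\lambda_0^2\|y\|_1^2 .\tag{B9}$$

Comparing the Lasso objective at $\widehat\theta$ and at $0$ gives $\lambda\|\widehat\theta\|_1\le\mathbb E_1[D^2]/2\le C$. Also $\lambda\|x\|_1\le5M^3C_\lambda$, because $mL\le N$. Hence, for large $C_\lambda$,

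$$C\lambda_0^2\|y\|_1^2=C\,C_\lambda^{-2}(\lambda\|y\|_1)^2\le C\,C_\lambda^{-2}(C+5M^3C_\lambda)\,\lambda\|y\|_1\le\tfrac\lambda2\|y\|_1 .$$

Together with (B8) and (B9), this proves (B4). Taking $x=0$ and $m=1$ gives $\|\widehat\theta\|\le2M(M\|\theta\|+3\lambda)$, which is bounded by a constant. ∎

#### B.3.4 Proof of Proposition B4

(a) Given the first subsample, the variables $D-W^\top\widehat\theta$ and $r(v_\pm)$ have sub-Gaussian norms at most $C$. Each $\xi_j$ is therefore a mean of $N$ i.i.d. centered vectors, supported on $K$ coordinates. The projections of these vectors on unit vectors have sub-exponential norms at most $C$. Thus $\mathbb E\|\xi_j\|^2\le CK/N$, and Markov's inequality gives the first bound.

Every $w(v)$ lies in one of at most $p^{3k}$ fixed subspaces, each spanned by $\theta$ and $\min(3k,p)$ coordinate vectors. Take a $1/2$-net with at most $5^{3k+1}$ points on the unit sphere of each. Apply (B10) below, with $m=k$, to $\xi_j^\top\Sigma y$ for all net points $y$. The supremum over each sphere is at most twice the maximum over its net. This gives the second bound. The constants can be chosen so that (a) fails with probability at most $\alpha/3$.

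(b) Condition also on the second subsample. Let $o_1,\dots,o_l$, with $l\le4$, be an orthonormal basis of the range of $\Pi$. By Chebyshev's inequality and (B10), with probability at least $1-\alpha/3$, all $j\le l$ satisfy

$$|o_j^\top\{\mathbb E_3[Wr(v_\pm)]-\Sigma w(v_\pm)\}|\le C/\sqrt N,\qquad\|(\mathbb E_3[WW^\top]-\Sigma)o_j\|_\infty\le C\lambda_0 .$$

For $v\in\widehat{\mathcal V}$, use Proposition B2(c), in which $\|\Delta\|_1\le Ck\lambda$. This gives

$$|o_j^\top\{\mathbb E_3[Wr(v)]-\Sigma w(v)\}|\le C/\sqrt N+CkL/N\le C/\sqrt N,$$

because $kL\le\sqrt n\le2\sqrt N$. Summing the squares over $j$ proves (b). ∎

### B.4 Proof of Lemma B1

The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of its two factors. For a mean $S$ of $N$ i.i.d. centered variables with bounded sub-exponential norm, Bernstein's inequality gives

$$\Pr\{|S|>C(\sqrt{t/N}+t/N)\}\le2\exp(-t)\quad\text{for all }t>0$$

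(Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $1\le m\le N/L$, and consider any family of at most $\exp(C'mL)$ such means, where $C'$ is a fixed constant. Take $t$ to be a large multiple of $mL$. Since $L\ge\log2$, a union bound gives

$$\Pr\{\max|S|>C\lambda_0\sqrt m\}\le\alpha\,2^{-m}/20 .\tag{B10}$$

The first part of (B2) is (B10) with $m=1$. The second part follows from Markov's inequality, with failure probability at most $\alpha/20$.

For (B3), first let $x$ and $y$ be $m$-sparse unit vectors. Take a $1/4$-net with at most $9^m$ points on the unit sphere of each coordinate subspace of dimension $\min(m,p)$. There are at most $(9p)^{2m}$ pairs of net points. The supremum of $|x^\top(\widehat\Sigma-\Sigma)y|$ is at most twice the maximum over these pairs. By (B10) and a union bound over $m$, it is at most $C\lambda_0\sqrt m$ for all $m\le N/L$, except with probability $\alpha/20$.

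The extension to general vectors is standard; compare Loh and Wainwright (2012). Order the coordinates of $x$ by decreasing absolute value, and cut them into consecutive groups of size $m$. Each group after the first has Euclidean norm at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding group. The Euclidean norms of the groups therefore sum to at most $\|x\|+\|x\|_1/\sqrt m$. Decompose $y$ in the same way, and (B3) follows by bilinearity. The failure probabilities sum to less than $\alpha/3$. ∎
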